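\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mom}{\mathsf{m}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\begin{center}
{\Large\bf The worst-case risk of distributed Bayesian estimation\\[2pt] in large coloured graphical Gaussian models}
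\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The precision matrix of a large coloured graphical Gaussian model can be estimated by averaging posterior means computed in one-hop or two-hop marginal models. Li, Gao and Massam bounded the squared error of this estimate by a multiple of $p^3/n$, for $p$ variables and a sample size $n$ growing faster than $p^{26}\log^4p$. We find the worst-case mean squared error of the same estimate, up to constants. Over well-conditioned models with at most $d$ colours, $p\le d\le p(p+1)/2$, it is of order $d/n+p^2d/n^2$ as soon as $n\ge C\sqrt{pd}$. In particular, the squared error is $O(p^2/n)$ in every such model when $n\ge Cp^2$. For the one-hop estimate we also give the exact dependence on the maximal degree. When the local models have bounded size, we obtain a bound that decreases with the sizes of the colour classes and needs no relation between $n$ and $p$.
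\end{abstract}

\section{INTRODUCTION}

This paper is about the accuracy of a distributed Bayesian estimate in graphical Gaussian models with symmetries. The models are the RCON models of \citet{HL}. A missing edge of a graph on $p$ vertices sets an entry of the precision matrix $K$ to zero, and vertices or edges of the same colour carry equal entries. The conjugate prior of \citet{DY} for these models is the coloured $G$-Wishart distribution, for which \citet{MLG} gave a sampler. Closed forms for its normalizing constant are known for special classes of graphs, see \citet{CGIK}, and sampling becomes slow when $p$ is large.

Distributed methods replace the global computation by one small computation at each vertex. They were developed for likelihood estimation by \citet{WH} and \citet{Meng}. \citet{LGM} put a coloured $G$-Wishart prior on each of the relaxed marginal models of \citet{Meng} and averaged the local posterior means. This gives an estimate $\tilde\theta$ of the vector $\theta_0$ of free entries of the true precision matrix. Their main high-dimensional result, Theorem 4.1 of their paper, states that with probability tending to one
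\begin{equation}\label{old}
\|\tilde\theta-\theta_0\|\le C\frac{p^{3/2}}{\sqrt n}\qquad\text{if}\qquad\frac{p^{13}\log^2p}{\sqrt n}\to0.
\end{equation}
It assumes bounded eigenvalues, bounded local colour classes and $\log p\asymp\log n$. For bounded local models, their Theorem 5.1 gives the rate $\sqrt p\log p/\sqrt n$.

Several other results bear on this question. For the uncoloured distributed maximum likelihood estimate, \citet[Theorem 3]{Meng} bound the squared error by a multiple of $(\sum_iS_i)\log p/n$ when $n\ge C\max_iS_i\log p$. Here $S_i$ is the dimension of the $i$-th local model, so this is $p^3\log p/n$ in the worst case. Convergence rates for the global $G$-Wishart posterior were found by \citet{BG}, \citet{XKG} and \citet{SKGW} for uncoloured decomposable graphs. The proof of \eqref{old} uses the normal approximation of \citet{Ghosal}. Such approximations are now available for models with $o(\sqrt n)$ parameters \citep{Kat1,Kat2}, and the expansions of \citet{KK} approach the range of $o(n)$ parameters.

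We keep the estimate and the prior of \citet{LGM} and determine the order of the worst-case risk. Among all well-conditioned models with at most $d$ colours, $p\le d\le p(p+1)/2$, both the one-hop and the two-hop estimate satisfy
\begin{equation}\label{new}
\sup\E\|\tilde\theta-\theta_0\|^2\asymp\frac dn+\frac{p^2d}{n^2}\qquad\text{for all }n\ge C\sqrt{pd}.
\end{equation}
The upper bound comes with exponential tail bounds. It replaces the rate in \eqref{old} by $p/\sqrt n$ and the sample size condition by $n\ge Cp^2$, with no restriction on the colour classes. The lower bound shows that the second term in \eqref{new} belongs to the estimate itself. It comes from a bias of order $\sqrt{pd}/n$ in a fixed proportion of the diagonal entries. Without colours this bias can be $p^{3/2}/n$, whereas for the complete graph it is only $p/n$.

In \eqref{new} a local model may have far more parameters than there are observations, so we do not approximate the posterior by a normal distribution. The proofs have three main steps. First, the identity of \citet{DY} and the inequality of \citet{BL} show that the posterior mean solves a likelihood equation with a small positive semidefinite perturbation. Second, we compare this equation with its linearization, eigenvalue by eigenvalue. This is related to the use of self-concordance by \citet{OB}. It leads to a high-dimensional version of the classical $1/n$ expansions of \citet{CS} and \citet{Lindley}. Third, we use a Hadamard matrix to build graphs on which the $1/n$ term can be evaluated and is as large as possible.

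Section 2 defines the models and the estimate. Section 3 contains the main results and Section 4 treats bounded local models. Section 5 describes the graphs that give the lower bound, and Section 6 concludes. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{Coloured graphical models}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map. The space $\Sym_m$ of symmetric $m\times m$ matrices has the inner product $\ip AB=\tr(AB)$ and the Frobenius norm $\|\cdot\|_F$. The orthogonal projection onto a subspace $L$ is $P_L$, and $|K|$ is the determinant of $K$.

Let $G=(V,E)$ be a graph with $V=\{1,\dots,p\}$. Let $ne(i)$ be the set of neighbours of $i$, and let $\Delta\ge1$ be an upper bound for the degrees. A coloured graph $\mathcal G$ consists of $G$, a partition of $V$ and a partition of $E$. We regard the colour classes as sets $\cC_1,\dots,\cC_d$ of matrix positions. A vertex $i$ contributes $(i,i)$, and an edge contributes both $(i,j)$ and $(j,i)$. Let $\tau_k$ be the cardinality of $\cC_k$ and let $\mathbf 1_{\cC_k}$ be its indicator matrix. The cone $P_{\mathcal G}$ consists of the positive definite matrices $K=\sum_k\theta_k\mathbf 1_{\cC_k}$. We observe $n$ independent copies of $X\sim N_p(0,\Sigma_0)$, where $K_0=\Sigma_0^{-1}\in P_{\mathcal G}$ has coordinates $\theta_0$.

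\subsection{Local relaxed marginal models}

For each vertex $i$ choose a neighbourhood $N_i\supseteq\{i\}\cup ne(i)$. Choose also a buffer $B_i\subseteq N_i\setminus\{i\}$ that contains every vertex of $N_i$ with a neighbour outside $N_i$. The vertices of $\cP_i=N_i\setminus B_i$ are called protected. In the \emph{one-hop} and \emph{two-hop} models, $N_i$ is the ball of radius one or two about $i$ and $B_i$ is the smallest possible buffer.

Let $\cL_i$ be the space of symmetric matrices indexed by $N_i$ that are free on $B_i\times B_i$ and obey the zero and colour constraints of $\mathcal G$ elsewhere. By the Schur complement formula, $K_0^i=((\Sigma_0)_{N_iN_i})^{-1}$ agrees with $K_0$ outside $B_i\times B_i$. Hence $K_0^i\in\cL_i$. On the positive definite matrices of $\cL_i$ we put the prior with density proportional to
\[
|K^i|^{(\delta^i-2)/2}\exp\{-\tfrac12\tr(K^iD^i)\}.
\]
Let $\tilde K^i$ be the exact posterior mean given the observations of $X_{N_i}$. The distributed estimate is
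\begin{equation}\label{est}
\tilde\theta_k=\frac1{\tau_k}\sum_{(i,j)\in\cC_k}\tilde K^i_{ij},\qquad k=1,\dots,d.
\end{equation}
This is the estimate of \citet{LGM}. In their formula for an edge class we count a vertex once for each edge of the class that it meets, so that the weights add up to one.

Our bounds use the following quantities. Let $p_i$ be the cardinality of $N_i$, and let $s_i$ be the number of colour classes that meet a row indexed by $\cP_i$. Thus $s_i$ is the dimension of $\cL_i$ with the buffer parameters left out, and $1\le s_i\le\min\{d,p_i(p_i+1)/2\}$. Put
\[
\omega=\max_j\#\{i:j\in\cP_i\},\qquad d_*=\sum_{k=1}^d\min\Big(1,\frac\omega{\tau_k}\Big),\qquad w_i=\max\Big\{\frac1{\tau_k}:\cC_k\text{ meets row }i\Big\}.
\]
A class $\cC_k$ meets at most $\tau_k$ rows, so
\begin{equation}\label{counts}
\omega\le p,\qquad d_*\le d,\qquad\sum_iw_i\le\min(p,d).
\end{equation}

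\section{The Bayesian estimator when $p$ and $n$ are both large}

We fix $\kappa\ge2$ and work under two conditions.
\begin{enumerate}
\item[(1)] The eigenvalues of $K_0$ lie in $[1/\kappa,\kappa]$.
\item[(2)] For every $i$, we have $0<\delta^i\le\kappa$ and the eigenvalues of $D^i$ lie in $[1/\kappa,\kappa]$.
\end{enumerate}
Condition (2) covers the choice $\delta^i=3$, $D^i=I$ of \citet{LGM}. Unless we say otherwise, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

Our first result holds for every coloured graph and every choice of neighbourhoods and buffers.

\begin{theorem}\label{upper}
Assume Conditions (1) and (2). Let $n\ge C\max_ip_i$ and $1\le t\le cn/\log n$, and put
\[
\rho_i^2=\frac{(p_i+t)(s_i+t)}{n^2},\qquad\mathcal B(t)=\frac{d_*+\omega t}n+\sum_{i=1}^pw_i(\rho_i^2+\rho_i^4).
\]
Then $(\E\|\tilde\theta-\theta_0\|^{2t})^{1/t}\le C\mathcal B(t)$. Consequently $\|\tilde\theta-\theta_0\|^2\le C\mathcal B(t)$ with probability at least $1-e^{-t}$.
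\end{theorem}

\begin{corollary}\label{cor}
Assume Conditions (1) and (2).
\begin{enumerate}
\item[(a)] If $n\ge Cp^2$, then $\|\tilde\theta-\theta_0\|\le Cp/\sqrt n$ with probability at least $1-e^{-p}$.
\item[(b)] Suppose that $\tau_k\le\tau$ for all $k$. If $n\ge C\min(d,\Delta^2)$, the one-hop estimate satisfies $\E\|\tilde\theta-\theta_0\|^2\le Cd/n$. Here $C$ depends on $\kappa$ and $\tau$.
\item[(c)] Take $N_i=\{i\}\cup ne(i)$ and the enlarged buffer $B_i=ne(i)$. If $n\ge C\Delta$, then $\E\|\tilde\theta-\theta_0\|^2\le C(p+\#E)/n$.
\end{enumerate}
\end{corollary}

The following standard lower bound shows that the rate in (a) is minimax for the complete uncoloured graph. It also shows that the rate in (b) is minimax for each graph to which (b) applies.

\begin{proposition}\label{minimax}
Let $n\ge\min(d,\Delta^2)$. For every coloured graph and every estimate $\hat\theta$, there is a $K_0\in P_{\mathcal G}$ satisfying Condition (1) for which $\E\|\hat\theta-\theta_0\|^2\ge c\sum_k1/(n\tau_k)$.
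\end{proposition}

We now state the main theorem. Let $R_1(n,p,d,\Delta)$ be the supremum of $\E\|\tilde\theta-\theta_0\|^2$ for the one-hop estimate. It is taken over all coloured graphs with $p$ vertices, at most $d$ colours and degrees at most $\Delta$, and over all $K_0\in P_{\mathcal G}$ satisfying Condition (1). The hyperparameters may be assigned to each graph in any way that satisfies Condition (2). Define $R_2$ in the same way for the two-hop estimate.

\begin{theorem}\label{sharp}
Let $1\le\Delta<p$ and $\Delta<d\le p\Delta$, and put $\sigma=\min(d,\Delta^2)$. If $n\ge C\sqrt{\Delta\sigma}$, then
\[
R_1(n,p,d,\Delta)\asymp\frac dn+\min(p,d)\,\frac{\Delta\sigma}{n^2}.
\]
The same lower bound holds for $R_2$. The same upper bound holds for $R_2$ when the degree is unrestricted, that is, when $\Delta=p-1$.
\end{theorem}

\begin{remark}
The case $\Delta=p-1\ge2$ gives \eqref{new}. In the range $n\ge C\sqrt{pd}$, the worst-case risk therefore tends to zero if and only if $n/(p\sqrt d)\to\infty$. It is of order $d/n$ if and only if $n/p^2$ is bounded away from zero.
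\end{remark}

\begin{remark}
When the number of colours is unrestricted, Theorem \ref{sharp} gives $R_1\asymp p\Delta/n+p\Delta^3/n^2$, and the proof shows that uncoloured graphs attain this order. The estimate of Corollary \ref{cor}(c), a Bayesian analogue of that of \citet{WH}, has risk $O(p\Delta/n)$. For $\Delta^{3/2}\ll n\ll\Delta^2$, ignoring the known constraints among the neighbours of each vertex thus lowers the worst-case risk by an unbounded factor.
\end{remark}

\section{The Bayesian estimator when the local models have bounded size}

When the neighbourhoods are bounded, the average in \eqref{est} reduces the variance in proportion to the size of the colour class.

\begin{theorem}\label{bounded}
Assume Conditions (1) and (2). Consider the one-hop or the two-hop estimate, and suppose that $p_i\le p^*$ for all $i$. There is a constant $C$, depending only on $\kappa$ and $p^*$, such that for all $p$ and all $n\ge C$,
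\begin{equation}\label{bd}
\E\|\tilde\theta-\theta_0\|^2\le C\sum_{k=1}^d\Big(\frac1{n\tau_k}+\frac1{n^2}\Big).
\end{equation}
Moreover, for $1\le t\le\sqrt n$, we have $\|\tilde\theta-\theta_0\|^2\le C(d+t)/n$ with probability at least $1-e^{-t}$.
\end{theorem}

\begin{remark}
Theorem 5.1 of \citet{LGM} assumes that the local dimensions are bounded. Its proof also uses bounded local colour classes, through their Lemma 8.1, and these two assumptions together bound $p_i$. Since $d\le pp^*$, Theorem \ref{bounded} removes the factor $\log p$ from their rate, as well as their growth conditions. The gain is larger when the colour classes are large. For a cycle with a fixed number of colours in fixed proportions, the error is $O((np)^{-1/2}+n^{-1})$ instead of $O(\sqrt p\log p/\sqrt n)$.
\end{remark}

\begin{remark}
Both terms of \eqref{bd} are needed. The first is the bound of Proposition \ref{minimax}. For the second, take a graph with no edges, $K_0=I$, $\delta^i=3$ and $D^i=1$. Then $\tilde K^i$ is distributed as $(n+3)/(1+\chi^2_n)$. By Jensen's inequality, every $\tilde\theta_k$ has bias at least $2/(n+1)$.
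\end{remark}

\section{Graphs on which the bias is largest}

Let $h\ge2$ be a power of two and let $\mathsf H$ be the Sylvester--Hadamard matrix of order $h$. It is symmetric, has entries $\pm1$ and satisfies $\mathsf H^2=hI$. Its columns $\mathsf h_2,\dots,\mathsf h_h$ are orthogonal to the all-ones vector $\mathbf 1$. The matrix $\Pi=(I-\mathsf H/\sqrt h)/2$ is an orthogonal projection.

A \emph{cell} is a graph with at most $7h$ vertices. It has two sets $\cI$ and $\cJ$ of vertices, each indexed by $1,\dots,h$, and five further vertices $a_u,a_u',a_u'',y_u,z_u$ for each $u=2,\dots,h$. Put
\[
\cA_u=\{a_u,a_u',a_u''\},\qquad\cA=\bigcup_u\cA_u,\qquad\cI_u=\{v\in\cI:\mathsf H_{uv}=1\}.
\]
The edges are as follows.
\begin{enumerate}
\item[(a)] All pairs in $\cA\cup\cI\cup\cJ$ are joined, except the pairs $\{a_u',a_u''\}$ and the pairs $\{v,v'\}\subset\cI$ with $\mathsf H_{vv'}=-1$.
\item[(b)] The vertex $y_u$ is joined to all of $\cI_u$ and all of $\cA\setminus\cA_u$.
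\item[(c)] The vertex $z_u$ is joined to $a_u'$ and $a_u''$.
\end{enumerate}
For an integer $x\ge2h$, a \emph{block} consists of $\lfloor x/h\rfloor$ cells and a set $\cX$ of $x$ further vertices. Each vertex of $\cX$ is joined to all of $\cA\cup\cI$ in every cell. A block has at most $8x$ vertices. We give each vertex its own colour, and we give corresponding edges of different cells, including their edges to $\cX$, the same colour. There are then at most $25h^2+4hx\le29hx$ edge colours.

Let $\beta=1/10$. The true precision matrix has unit diagonal, and in each cell
\[
(K_0)_{\cI\cJ}=\beta\Pi,\qquad(K_0)_{\cI a}=\beta\,\mathsf h_u/\sqrt h\quad(a\in\cA_u),\qquad(K_0)_{z_ua_u'}=(K_0)_{z_ua_u''}=\beta.
\]
Apart from the symmetric entries, all other entries are zero. The colour constraints hold, and $\|K_0-I\|\le\beta(1+\sqrt3+\sqrt2)<1/2$. Hence Condition (1) holds.

\begin{proposition}\label{bias}
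Assume Condition (2). There is a constant $\lambda\ge2$, depending only on $\kappa$, with the following property. If $h\ge\lambda$, $x\ge\lambda h$ and $n\ge Cx\sqrt h$, then
\[
|\E\tilde K^i_{ii}-(K_0)_{ii}|\ge c\,\frac{x\sqrt h}n
\]
for the one-hop model at each vertex $i=a_u$ and for the two-hop model at each vertex $i=z_u$. The same is true if the edges are left uncoloured.
\end{proposition}

The mechanism is as follows. Estimating the edges to $\cX$ perturbs the local model by a matrix of operator norm about $x/n$. The missing edges in $\cI$ select entries of this perturbation that all have the same sign, and this multiplies its norm by about $\sqrt h$. The vertex $y_u$ places $\cI_u$ in the buffer, which directs the enlarged perturbation towards $\cA_u$. Each $u$ has its own buffer, so all these vertices are biased at the same time.

\section{Conclusion}

We have found the order of the worst-case risk of the distributed posterior mean in terms of the numbers of observations, variables and colours. For the one-hop estimate we have also found its dependence on the degree. The risk is the sum of a parametric term and a squared bias, and the bias can dominate even when the sample is much larger than every neighbourhood.

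Two questions remain. Theorem \ref{upper} bounds the two-hop risk on graphs of degree $\Delta\ll p$, but that bound does not match our lower bound in $\Delta$. Also, Theorem \ref{upper} applies to the one-hop estimate when $\Delta\ll n\ll\sqrt{\Delta\sigma}$, and we do not know whether the term $\rho_i^4$ is needed there.

\section{Appendix}

We first put the local models in a standard form. We then prove the results above, and finally the lemmas that these proofs use. For a real random variable $\xi$ we write $\mom_q(\xi)=(\E|\xi|^q)^{1/q}$.

Fix $i$ and drop it from the notation where possible. Write $m=p_i$, $s=s_i$ and $b=\#B$. If $A$ is indexed by $B$, let $[A]$ be its extension by zeros to $N$. We have $K_0^i=\Phi^\top\Phi$ with
\[
\Phi=\begin{pmatrix}((K_0)_{\cP\cP})^{1/2}&((K_0)_{\cP\cP})^{-1/2}(K_0)_{\cP B}\\0&((\Sigma_0)_{BB})^{-1/2}\end{pmatrix}.
\]
By interlacing, the singular values of $\Phi$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The vector $Y=\Phi X_N$ is standard normal. Protected vertices have no neighbours outside $N$, so
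\begin{equation}\label{resid}
Y_\cP=((K_0)_{\cP\cP})^{-1/2}(K_0X)_\cP.
\end{equation}
The map $A\mapsto\Phi^\top A\Phi$ is a bijection on the symmetric matrices supported on $B\times B$. Therefore the space $L=\{A:\Phi^\top A\Phi\in\cL_i\}$ contains these matrices. It also contains $I$, and $M=\{A\in L:A_{BB}=0\}$ has dimension $s$.

Let $\hat S$ be the sample mean of $YY^\top$. If we write $K^i=\Phi^\top K\Phi$, the posterior density of $K$ on the positive definite matrices of $L$ is proportional to
\begin{equation}\label{post}
|K|^{\nu/2}\exp\{-\tfrac\nu2\ip KT\},\qquad\nu=n+\delta^i-2,\qquad T=\frac{\Phi D^i\Phi^\top+n\hat S}\nu.
\end{equation}
We write $\E_*$ and $\Var_*$ for posterior moments, and put
\[
\bar K=\E_*K,\qquad Z=P_L(\hat S-I),\qquad Z_0=P_M(\hat S-I).
\]
Thus $\tilde K^i=\Phi^\top\bar K\Phi$. For $n\ge C$, Condition (2) gives
\begin{equation}\label{prior}
T\succeq\frac cnI,\qquad\|T-\hat S\|\le\frac Cn(1+\|\hat S\|).
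\end{equation}

For a self-adjoint operator $\mathcal T$ on $\Sym_m$, put $\mathcal Q(\mathcal T)=\sum_lA_l\mathcal T(A_l)$, where $(A_l)$ is an orthonormal basis of $\Sym_m$. The sum does not depend on the basis. The standard basis gives $\sum_lA_l^2=\frac{m+1}2I$, and an eigenbasis of $\mathcal T$ then gives
\begin{equation}\label{Q}
\|\mathcal Q(\mathcal T)\|\le\tfrac{m+1}2\|\mathcal T\|.
\end{equation}
We write $Q(L)=\mathcal Q(P_L)$, which is the sum of the squares of an orthonormal basis of $L$. A centred random symmetric matrix $H$ with covariance operator $\mathcal T$ has $\E H^2=\mathcal Q(\mathcal T)$. The covariance operator of $\hat S$ is $2/n$ times the identity, so
\begin{equation}\label{Zsq}
\E Z=0,\qquad\E Z^2=\tfrac2nQ(L).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
Lemma \ref{first} gives $\bar K=I-Z+W_1+W_2$ in each local model. The matrices $Z-Z_0$ and $W_2$ are supported on $B_i\times B_i$, and $i\notin B_i$. Hence
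\[
\tilde K^i_{ij}-(K_0)_{ij}=\big(\Phi_i^\top W_1^i\Phi_i\big)_{ij}-\big(\Phi_i^\top Z_0^i\Phi_i\big)_{ij},\qquad j\in N_i.
\]
Averaging the two terms as in \eqref{est}, we write $\tilde\theta-\theta_0=\varrho-\ell$. By convexity of the square,
\[
\|\varrho\|^2\le\sum_k\frac1{\tau_k}\sum_{(i,j)\in\cC_k}\big(\Phi_i^\top W_1^i\Phi_i\big)_{ij}^2\le\kappa^2\sum_iw_i\|W_1^i\|_F^2.
\]
Minkowski's inequality and Lemma \ref{first}, with $q=2t$, give $\mom_t(\|\varrho\|^2)\le C\sum_iw_i(\rho_i^2+\rho_i^4)$.

To bound $\ell$, take $\alpha\in\mathbb R^d$. Define $v^i\in\mathbb R^{N_i}$ by $v^i_j=\alpha_k/\tau_k$ if $(i,j)\in\cC_k$, and $v^i_j=0$ if $(i,j)$ is in no class. Let $U_i$ be the projection onto $M_i$ of the symmetric part of $(\Phi_ie_i)(\Phi_iv^i)^\top$. Then
\[
\alpha^\top\ell=\sum_i\ip{U_i}{\hat S_i-I},\qquad\|U_i\|_F\le\kappa\|v^i\|.
\]
The buffer block of $U_i$ is zero, so in the $i$-th model
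\[
Y^\top U_iY=Y_\cP^\top\{(U_i)_{\cP\cP}Y_\cP+2(U_i)_{\cP B}Y_B\}.
\]
By \eqref{resid}, this equals $X^\top K_0G_iX$ for a $p\times p$ matrix $G_i$. This matrix is linear in $\alpha$, vanishes outside the rows $\cP_i$, and has $\|G_i\|_F\le C\|v^i\|$.

Let $S$ be the sample mean of $K_0^{1/2}XX^\top K_0^{1/2}$. We have shown that $\ell=\Lambda(S-I)$ for a linear map $\Lambda$ whose adjoint satisfies $\|\Lambda^*\alpha\|_F\le\kappa\|\sum_iG_i\|_F$. Each row is used by at most $\omega$ of the matrices $G_i$. Therefore
\[
\|\Lambda^*\alpha\|_F^2\le C\omega\sum_i\|v^i\|^2=C\omega\sum_k\alpha_k^2/\tau_k.
\]
For $\alpha=e_k$, the triangle inequality also gives $\|\Lambda^*e_k\|_F\le C\sum_{i,j}|v^i_j|=C$. Hence $\|\Lambda\|^2\le C\omega$, and the Hilbert--Schmidt norm satisfies $\|\Lambda\|_{HS}^2\le Cd_*$. Lemma \ref{conc}(a) now gives $\mom_t(\|\ell\|^2)\le C(d_*+\omega t)/n$. This proves the moment bound, and Markov's inequality gives the tail bound.
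\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
(a) Take $t=p$, which is allowed when $n\ge Cp^2$. Then $\rho_i^2\le4p^3/n^2\le1$, and \eqref{counts} gives $\mathcal B(p)\le2p^2/n+8p^4/n^2\le Cp^2/n$.

(b) Take $t=1$. Here $s_i\le3\min(d,\Delta^2)$ and $p_i\le\tau s_i$. Thus Theorem \ref{upper} applies and $\rho_i^2\le p_i/n\le1$. It remains to note that $\omega\le\sum_ip_i=\sum_k\tau_k\le\tau d$.

(c) Take $t=1$. Here $\omega=1$ and $s_i\le p_i\le\Delta+1$, so again $\rho_i^2\le p_i/n\le1$. Also $d\le\sum_ip_i=p+2\#E$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{minimax}]
We use Assouad's method, see \citet[Chapter 2]{Tsy}. For $\epsilon\in\{-1,1\}^d$ and a small absolute constant $\gamma$, put
\[
K_\epsilon=I+\gamma\sum_k\epsilon_k(n\tau_k)^{-1/2}\mathbf 1_{\cC_k}.
\]
The Frobenius norm and the row sums give $\|K_\epsilon-I\|\le\gamma\min(\sqrt d,\Delta+1)/\sqrt n\le2\gamma$, so Condition (1) holds. If $\epsilon$ and $\epsilon'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of the sample is at most $Cn\|K_\epsilon-K_{\epsilon'}\|_F^2=4C\gamma^2$. For small $\gamma$, their total variation distance is at most $1/2$. Under the uniform distribution on $\epsilon$, any guess of $\epsilon_k$ is therefore wrong with probability at least $1/4$. The Bayes risk in coordinate $k$ is then at least $\gamma^2/(4n\tau_k)$, and we sum over $k$.
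\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{sharp}]
For the one-hop estimate we have $p_i\le\Delta+1$, $\omega\le\Delta+1\le d$ and $s_i\le3\sigma$. When $\Delta=p-1$, these inequalities also hold for the two-hop estimate. Since $\sigma\ge\Delta$, Theorem \ref{upper} applies with $t=1$, and $\rho_i^2\le12\Delta\sigma/n^2\le1$. The upper bounds follow from \eqref{counts}.

For the lower bounds, write $T_1=d/n$ and $T_2=\min(p,d)\Delta\sigma/n^2$. Let $R$ stand for $R_1$ or $R_2$.

A union of $\lfloor p/(\Delta+1)\rfloor$ disjoint cliques of size $\Delta+1$ has at least $p\Delta/4\ge d/4$ edges. Add isolated vertices to reach $p$ vertices, and keep between $d/4$ and $d-1$ of the edges. Give each edge its own colour and give all vertices one colour. Proposition \ref{minimax} shows that $R\ge cT_1$ if $n\ge\sigma$.

Next let $\Delta\ge\Delta_0$, where $\Delta_0$ is a large constant. With $\lambda$ from Proposition \ref{bias}, put $x=\lfloor\Delta/(120\lambda)\rfloor$. Let $h$ be the largest power of two not exceeding $\min\{x/\lambda,d/(60x)\}$. Then
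\[
h\ge\lambda,\qquad x\ge\lambda h,\qquad c\Delta\sigma\le x^2h\le\Delta\sigma.
\]
Take $\lfloor\min(p,d)/(32x)\rfloor\ge1$ disjoint blocks, with the same edge colours in all of them and a separate colour for each of their vertices. Let the remaining vertices be isolated, with one common colour and unit precision. The degrees are at most $8x\le\Delta$. The number of colours is at most $d/4+1+29hx\le d$. There are at least $c\min(p,d)$ vertices of each of the types $a_u$ and $z_u$. At such a vertex $i$, the entry $\tilde K^i_{ii}$ is itself a coordinate of $\tilde\theta$. Adding the squared biases of Proposition \ref{bias} gives $R\ge cT_2$.

We combine the two bounds. Since $\min(p,d)\Delta\ge d$, we have $T_2\ge T_1$ when $n<\sigma$. Hence $R\ge c(T_1+T_2)$ whenever $\Delta\ge\Delta_0$. If $\Delta<\Delta_0$, then $T_2\le\Delta_0^3T_1$, and $n\ge\sigma$ once the constant in the sample size condition is large enough. The first bound then suffices.
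\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{bounded}]
We have $j\in N_i$ if and only if $i\in N_j$, so $\omega\le p^*$. Also $s_i\le(p^*)^2$. For $1\le t\le\sqrt n$, it follows that
\[
d_*\le p^*\sum_k1/\tau_k,\qquad\sum_iw_i(\rho_i^2+\rho_i^4)\le Cdt^2/n^2.
\]
Theorem \ref{upper} gives the tail bound. In its proof, the linear term satisfies $\E\|\ell\|^2=2\|\Lambda\|_{HS}^2/n\le Cd_*/n$. Adding the bound on $\E\|\varrho\|^2$ from that proof, with $t=1$, gives \eqref{bd}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{bias}]
\emph{1. The local model.} Fix a cell and an index $u$. Let $i=a_u$ in the one-hop case and $i=z_u$ in the two-hop case. Put $\cR=\cA\cup\cI\cup\cJ\cup\{i\}$, so that $\#\cR\le5h$. In both cases
\[
N_i=\cR\cup\cX\cup\{y_{u'}:u'\ne u\}.
\]
The buffer is $\cX\cup\cI_u\cup(\cA\setminus\{a_u\})$ in the one-hop case and $\cX\cup\cI_u\cup(\cA\setminus\cA_u)$ in the two-hop case. The neighbourhood meets only one cell, so the local model has no colour constraints. We have $x\le m\le8x$ and $s\le7h+29hx\le36hm$.

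The variables of $N_i\setminus\cR$ are standard normal and independent of all others. Hence $K_0^i=\Omega\oplus I$, where $\Omega$ is the precision matrix of $X_\cR$. Its eigenvalues lie in $[1/2,3/2]$, and its rows indexed by $\cI\cup\{i\}$ agree with those of $K_0$.

We shall apply Lemma \ref{second}. Its conclusion is unchanged if $\Phi$ is multiplied on the left by an orthogonal matrix, so we may compute with $\Phi=\Omega^{1/2}\oplus I$. Let $\cL$ be the space of $\cR\times\cR$ blocks of matrices in $\cL_i$, and let $L_\cR=\Omega^{-1/2}\cL\Omega^{-1/2}$. For $j\in N_i\setminus\cR$, let $\Pi_j$ be the orthogonal projection onto $\Omega^{-1/2}\mathbb R^{ne(j)\cap\cR}$. The space $L$ is the orthogonal sum of $L_\cR$, a space of matrices supported on $(N_i\setminus\cR)^2$, and the spaces
\[
\{e_jv^\top+ve_j^\top:v\in\operatorname{range}\Pi_j\},\qquad j\in N_i\setminus\cR.
\]
It follows that
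\[
Q(L)_{\cR\cR}=Q(L_\cR)+\tfrac12\sum_{j\in N_i\setminus\cR}\Pi_j.
\]

Put $U=P_L(\Phi e_ie_i^\top\Phi^\top)$. Then $U\in L_\cR$, its rank is at most $5h$, and $\|U\|_F\le1$. Moreover $\tilde K^i_{ii}-(K_0)_{ii}=\ip U{\bar K-I}$.

Let $\Upsilon$ be the precision matrix of $X_{\cA\cup\cI}$, extended by zeros to $\cR$. For $j\in\cX$ we have $\Pi_j=\Omega^{-1/2}\Upsilon\Omega^{-1/2}$. By \eqref{Q}, the remaining terms of $Q(L)_{\cR\cR}$ have total Frobenius norm $O(h^{3/2})$. Therefore
\begin{equation}\label{UQ}
\ip U{Q(L)}=\tfrac x2\,\Upsilon^*_{ii}+O(h^{3/2}),
\end{equation}
where $\Upsilon^*$ is the projection of $\Upsilon$ onto $\cL$ for the inner product $(A,A')=\tr(\Omega^{-1}A\Omega^{-1}A')$. The constants in $O(\cdot)$ are absolute throughout this proof.

\emph{2. The projection.} Let $F_0$ be the indicator matrix of the pairs $v\ne v'$ in $\cI$ with $\mathsf H_{vv'}=-1$. Let $F$ be $F_0$ with its $\cI_u\times\cI_u$ block set to zero, extended by zeros to $\cR$. In the one-hop case, $F$ marks all the missing edges of the local graph on $\cR$, and we put $\cL^+=\cL$. In the two-hop case, the other missing edges on $\cR$ are $\{a_u',a_u''\}$ and pairs containing $z_u$. There we let $\cL^+$ be $\cL$ with the entry $(a_u',a_u'')$ set free.

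Integrating out $\cJ$ and the vertices $z_{u'}$ gives $\Upsilon_{\cI\cI}=I-\beta^2\Pi$. Thus $\Upsilon$ equals $-\beta^2/(2\sqrt h)$ on the support of $F$. Put
\[
\Upsilon^+=\Upsilon+\frac{\beta^2}{2\sqrt h}\,\Omega F\Omega.
\]
Since $\Omega_{\cI\cI}=I$, this matrix vanishes on the support of $F$. In the two-hop case its row $z_u$ is zero, because $\Omega_{z_u\cI}=0$. So $\Upsilon^+\in\cL^+$. Also $(\Omega F\Omega,A)=\tr(FA)=0$ for all $A\in\cL^+$. Hence $\Upsilon^+$ is the projection of $\Upsilon$ onto $\cL^+$.

We have $\|F_0-\mathbf 1\mathbf 1^\top/2\|\le\sqrt h/2+1$. Using $\mathsf h_u\perp\mathbf 1$ and $\#\cI_u=h/2$, we get
\[
\mathsf h_u^\top F_{\cI\cI}\mathsf h_u=\mathsf h_u^\top F_0\mathsf h_u-\mathbf 1_{\cI_u}^\top F_0\mathbf 1_{\cI_u}=-h^2/8+O(h^{3/2}).
\]
For all $j,k\in\cA_u$, it follows that
\begin{equation}\label{large}
\Upsilon^+_{jk}=\Upsilon_{jk}+\frac{\beta^4}{2h^{3/2}}\,\mathsf h_u^\top F_{\cI\cI}\mathsf h_u=-\frac{\beta^4}{16}\sqrt h+O(1).
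\end{equation}
In the one-hop case $\Upsilon^*=\Upsilon^+$, so $|\Upsilon^*_{ii}|\ge c\sqrt h$ for large $h$.

In the two-hop case, let $g\in\cL^+$ satisfy $(g,A)=A_{a_u'a_u''}$ for all $A\in\cL^+$. Then $0<(g,g)\le9/4$, and $\cL$ is the orthogonal complement of $g$ in $\cL^+$. Thus
\[
\Upsilon^*=\Upsilon^+-\Upsilon^+_{a_u'a_u''}\,g/(g,g).
\]
The vector $f=\Omega e_i$ is supported on $\{z_u,a_u',a_u''\}$, so $ff^\top\in\cL^+$. This gives $g_{ii}=(g,ff^\top)=f_{a_u'}f_{a_u''}=\beta^2$. Since $\Upsilon^+_{ii}=0$, equation \eqref{large} again yields $|\Upsilon^*_{ii}|\ge c\sqrt h$ for large $h$.

\emph{3. The bias.} By \eqref{UQ}, there is an absolute constant $c_1>0$ such that $|\ip U{Q(L)}|\ge c_1x\sqrt h$ whenever $\lambda$ is large enough. Apply Lemma \ref{second} with $r=36h$, so that $\rho\le48x\sqrt h/n$. We obtain
\[
|\E\tilde K^i_{ii}-(K_0)_{ii}|\ge\frac{x\sqrt h}n\Big\{4c_1-C\Big(\sqrt\rho+\frac1x\Big)\Big\}.
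\]
The term in braces is at least $c_1$ when $\lambda$ and $n/(x\sqrt h)$ are large enough.
\end{proof}

We now turn to the lemmas. Lemma \ref{conc} collects moment bounds for the sample covariance. Lemmas \ref{moments} and \ref{buffer} concern the posterior for fixed data. Lemmas \ref{first} and \ref{second} give the expansions of the posterior mean used above.

\begin{lemma}\label{conc}
Let $\hat S$ be the sample mean of $n$ independent copies of $YY^\top$, where $Y\sim N_m(0,I)$. Let $2\le q\le n$.
\begin{enumerate}
\item[(a)] For every $m$ and every linear map $\Lambda$ from $\Sym_m$ to a Euclidean space,
\[
\mom_q(\|\Lambda(\hat S-I)\|)\le C(\|\Lambda\|_{HS}+\sqrt q\,\|\Lambda\|)/\sqrt n.
\]
\item[(b)] If $m\le n$, then for every subspace $M$ of $\Sym_m$, the operator norm of $P_M(\hat S-I)$ satisfies $\mom_q(\|P_M(\hat S-I)\|)\le C\sqrt{(m+q)/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof]
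Bernstein's inequality, Gaussian concentration and the net bound used here can be found in \citet{Ver}. After diagonalizing $A\in\Sym_m$, Bernstein's inequality for centred $\chi^2_1$ variables gives
\begin{equation}\label{bern}
\mom_q(\ip A{\hat S-I})\le C\Big(\sqrt{\frac qn}\,\|A\|_F+\frac qn\|A\|\Big)\le C\sqrt{\frac qn}\,\|A\|_F,\qquad2\le q\le2n.
\end{equation}

(a) We linearize the norm with an independent standard normal vector $g$, as in \citet{SZ}. Put $\xi=\Lambda(\hat S-I)$. Conditioning on $\xi$ for the first inequality and on $g$ for the second,
\[
c\sqrt q\,\mom_q(\|\xi\|)\le\mom_q(g^\top\xi)\le C\sqrt{q/n}\;\mom_q(\|\Lambda^*g\|_F).
\]
The function $g\mapsto\|\Lambda^*g\|_F$ is $\|\Lambda\|$-Lipschitz and has mean at most $\|\Lambda\|_{HS}$. Gaussian concentration finishes the proof.

(b) The operator norm is at most twice the maximum of $|\ip{P_M(vv^\top)}{\hat S-I}|$ over a $1/4$-net of at most $9^m$ unit vectors $v$. We have $\|P_M(vv^\top)\|_F\le1$. Apply \eqref{bern} with $m+q$ in place of $q$, and bound the maximum of the $(m+q)$-th powers by their sum.
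\end{proof}

\begin{lemma}\label{moments}
Let $L\subseteq\Sym_m$ be a subspace containing a positive definite matrix, let $T\succ0$, and let $0<\varepsilon=(m+1)/\nu\le1/8$. Let $K$ have density proportional to $|K|^{\nu/2}\exp\{-\frac\nu2\ip KT\}$ on the positive definite matrices of $L$. Put $\bar K=\E_*K$ and $\Gamma=\bar K^{1/2}(\E_*K^{-1})\bar K^{1/2}-I$. Then
\begin{enumerate}
\item[(a)] $P_L\E_*K^{-1}=P_LT$ and $\ip{\bar K}T=m+2\dim L/\nu$;
\item[(b)] $0\preceq\Gamma\preceq2\varepsilon I$;
\item[(c)] $\|\Gamma-\frac2\nu Q(\bar K^{-1/2}L\bar K^{-1/2})\|\le C\varepsilon^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof]
We have $\nu\ge16$. The density, extended by zero, is therefore continuously differentiable on $L$, and it decays exponentially. Since $\|K^{-1}\|\le\|K\|^{m-1}/|K|$, both $K$ and $K^{-1}$ are square integrable.

(a) For $A\in L$, integration by parts in the direction $A$ gives
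\begin{equation}\label{stein}
\E_*\ip A{K^{-1}-T}=0,\qquad\E_*\big[\ip AK\ip A{K^{-1}-T}\big]=-\tfrac2\nu\|A\|_F^2.
\end{equation}
The first identity is that of \citet{DY}. Summing the second over an orthonormal basis of $L$ gives $m-\ip{\bar K}T=-2\dim L/\nu$.

(b) The change of variable $K\mapsto\bar K^{-1/2}K\bar K^{-1/2}$ preserves the form of the density. For (b) and (c) we may thus assume $\bar K=I$. Then $\Gamma=\E_*(K+K^{-1}-2I)\succeq0$. Put $H=K-I$ and $G=K^{-1}-\E_*K^{-1}$, so that $\Gamma=-\E_*(HG)$.

We use the inequality of \citet{BL}, see also \citet{BoL}. Let $e^{-\phi}$ be a probability density on an open convex set, with $\phi$ twice continuously differentiable and $\nabla^2\phi\succ0$. Then $\Var f\le\E\ip{(\nabla^2\phi)^{-1}\nabla f}{\nabla f}$ for every smooth $f$ of finite variance. In our case the Hessian is the quadratic form $A\mapsto\frac\nu2\|K^{-1/2}AK^{-1/2}\|_F^2$ on $L$. The dual norm of a linear form can only increase when we pass from $L$ to $\Sym_m$. With the gradient taken in $\Sym_m$, we get
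\begin{equation}\label{BL}
\Var_*f\le\tfrac2\nu\,\E_*\|K^{1/2}(\nabla f)K^{1/2}\|_F^2.
\end{equation}
Let $\Theta$ stand for $K$ or $K^{-1}$. Then \eqref{BL} gives
\begin{equation}\label{BLlin}
\Var_*\ip A\Theta\le\tfrac2\nu\,\E_*\tr(A\Theta A\Theta),\qquad A\in\Sym_m.
\end{equation}

Fix a unit vector $v$ and put $A_j=(e_jv^\top+ve_j^\top)/2$. Each of $\E_*\|\Theta v\|^2$, $\E_*\Theta_{jj}^2$ and $\E_*(v^\top\Theta v)^2$ is at most $\|\E_*\Theta^2\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{rows}
\frac2\nu\sum_{j=1}^m\E_*\tr(A_j\Theta A_j\Theta)=\frac1\nu\,\E_*\big\{\|\Theta v\|^2+(\tr\Theta)\,v^\top\Theta v\big\}\le\varepsilon\|\E_*\Theta^2\|.
\end{equation}
Write $\alpha_\pm=\|\E_*K^{\pm2}\|$. By \eqref{BLlin} and \eqref{rows}, we have $\|\E_*H^2\|\le\varepsilon\alpha_+$ and $\|\E_*G^2\|\le\varepsilon\alpha_-$. Since $\E_*K^2=I+\E_*H^2$ and $\E_*K^{-2}=(I+\Gamma)^2+\E_*G^2$, it follows that
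\[
\alpha_+\le\frac1{1-\varepsilon},\qquad\alpha_-\le\frac{(1+\|\Gamma\|)^2}{1-\varepsilon}.
\]
The Cauchy--Schwarz inequality, applied to $\Gamma=-\E_*(HG)$, now gives
\[
\|\Gamma\|\le\varepsilon\sqrt{\alpha_+\alpha_-}\le\frac\varepsilon{1-\varepsilon}(1+\|\Gamma\|).
\]
Thus $\|\Gamma\|\le\varepsilon/(1-2\varepsilon)\le2\varepsilon$. We also obtain $\alpha_\pm\le1+C\varepsilon$.

(c) Let $A\in L$ with $\|A\|_F=1$. Since $\tr(A\Theta A\Theta)\le\tr(A^2\Theta^2)$, the variances of $\ip AH$ and $\ip AG$ are at most $2\alpha_+/\nu$ and $2\alpha_-/\nu$. By \eqref{stein}, their covariance is $-2/\nu$. Hence
\[
\frac2{\nu\alpha_-}\le\Var_*\ip AH\le\frac{2\alpha_+}\nu.
\]
As $H\in L$, its covariance operator is within $C\varepsilon/\nu$ of $\frac2\nu P_L$ in operator norm. By \eqref{Q}, $\|\E_*H^2-\frac2\nu Q(L)\|\le C\varepsilon^2$.

Next apply \eqref{BL} to $f=\ip{A_j}{K+K^{-1}}$ and sum over $j$. By \eqref{rows} and the identity $\frac2\nu\sum_j\tr A_j^2=\varepsilon$,
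\begin{align*}
\E_*\|(H+G)v\|^2&\le\frac2\nu\sum_j\E_*\big\{\tr(A_jKA_jK)+\tr(A_jK^{-1}A_jK^{-1})-2\tr A_j^2\big\}\\
&\le\varepsilon(\alpha_++\alpha_--2)\le C\varepsilon^2.
\end{align*}
Finally $\Gamma-\E_*H^2=-\E_*\{H(H+G)\}$. By the Cauchy--Schwarz inequality, this has norm at most $C\varepsilon^{3/2}$.
\end{proof}

From now on we work in the standardized local model \eqref{post}, under Conditions (1) and (2). The next lemma removes the contribution of the buffer parameters.

\begin{lemma}\label{buffer}
Let $0<\varepsilon=(m+1)/\nu\le1/8$, and put $K_\circ=\bar K-\frac{b+1}\nu[(T_{BB})^{-1}]$. Then $K_\circ\in L$ is positive definite. The matrix $\Gamma_\circ=K_\circ^{1/2}(\E_*K^{-1})K_\circ^{1/2}-I$ satisfies
\[
0\preceq\Gamma_\circ\preceq2\varepsilon I,\qquad\|\Gamma_\circ\|_F^2\le4(m+1)s/\nu^2.
\]
\end{lemma}

\begin{proof}[\bf Proof]
If $B$ is empty, the terms involving $B$ are omitted in what follows. The block $K_{BB}$ is free, so we may replace it by the Schur complement $A=K_{BB}-K_{B\cP}(K_{\cP\cP})^{-1}K_{\cP B}$, with Jacobian one. The density \eqref{post} then factorizes. The matrix $A$ is independent of $(K_{\cP\cP},K_{\cP B})$, and it is Wishart with $\nu+b+1$ degrees of freedom and scale $(\nu T_{BB})^{-1}$. Hence
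\[
\E_*A=\frac{\nu+b+1}\nu(T_{BB})^{-1},\qquad\E_*A^{-1}=T_{BB}.
\]
Put $K'=K-[A]+[(T_{BB})^{-1}]$. This matrix is positive definite, lies in $L$ and has mean $K_\circ$. By the block inversion formula, $K^{-1}$ is an affine function of $A^{-1}$ for fixed $(K_{\cP\cP},K_{\cP B})$. Therefore $\E_*K^{-1}=\E_*(K')^{-1}\succeq K_\circ^{-1}$, by convexity of the matrix inverse. This shows $\Gamma_\circ\succeq0$.

Since $K_\circ\preceq\bar K$, Lemma \ref{moments}(b) gives
\[
\E_*K^{-1}\preceq(1+2\varepsilon)\bar K^{-1}\preceq(1+2\varepsilon)K_\circ^{-1},
\]
so $\Gamma_\circ\preceq2\varepsilon I$. By Lemma \ref{moments}(a),
\[
\tr\Gamma_\circ=\ip{K_\circ}T-m=\frac{2\dim L-b(b+1)}\nu=\frac{2s}\nu.
\]
We conclude with $\|\Gamma_\circ\|_F^2\le\|\Gamma_\circ\|\tr\Gamma_\circ$.
\end{proof}

\begin{lemma}\label{first}
If $n\ge Cm$, we can write $\bar K=I-Z+W_1+W_2$ with $W_2$ supported on $B\times B$, in such a way that for $2\le q\le cn/\log n$,
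\[
\mom_q(\|W_1\|_F)\le C(\mu_q+\mu_q^2),\qquad\mom_q(\|W_2\|)\le C\frac{m+q}n,\qquad\text{where }\mu_q=\frac{\sqrt{(m+q)(s+q)}}n.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Put $\zeta=\|\hat S-I\|+\|Z_0\|$. Let $\mathcal E$ be the event $\{\zeta\le c_0\}$, where $c_0$ is a small absolute constant. Apply Lemma \ref{conc}(b) with a small multiple of $n$ as the exponent. Markov's inequality then gives $\mathbb P(\mathcal E^c)\le e^{-c_1n}$ for a constant $c_1>0$.

\emph{1. An approximate solution.} We work on $\mathcal E$. Put
\[
J=I+[(\hat S-I)_{BB}],\qquad K_1=J^{-1}-Z_0.
\]
Then $K_1\in L$, $P_L\hat S=J+Z_0$ and $\frac12I\preceq K_1\preceq2I$. Define
\[
R=K_1^{-1}-J-Z_0-(T-\hat S),\qquad\text{so that}\qquad P_L(K_1^{-1}-T)=P_LR.
\]
From $K_1^{-1}-J=JZ_0K_1^{-1}$ we get
\[
R=(J-I)Z_0K_1^{-1}+Z_0(K_1^{-1}-I)-(T-\hat S).
\]
Together with \eqref{prior}, this yields
\begin{equation}\label{Rbound}
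\|R\|\le1/8,\qquad\|R\|_F\le C\zeta\|Z_0\|_F+C\sqrt m/n.
\end{equation}

\emph{2. Comparison with $K_\circ$.} By Lemmas \ref{moments}(a) and \ref{buffer},
\[
P_LT=P_L\big(K_\circ^{-1}+K_\circ^{-1/2}\Gamma_\circ K_\circ^{-1/2}\big).
\]
Taking inner products with $K_\circ-K_1\in L$, we obtain
\begin{equation}\label{basic}
\Psi:=\ip{K_1^{-1}-K_\circ^{-1}}{K_\circ-K_1}=\ip R{K_\circ-K_1}+\ip{\Gamma_\circ}{I-K_\circ^{-1/2}K_1K_\circ^{-1/2}}.
\end{equation}
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $K_1^{-1/2}K_\circ K_1^{-1/2}$, and put $\psi_j=\lambda_j+\lambda_j^{-1}-2$. Then $\Psi=\sum_j\psi_j$. The number $y=\max(\lambda_j,\lambda_j^{-1})-1$ solves $y^2=\psi_j(1+y)$, and so
\begin{equation}\label{scalar}
\max\{|\lambda_j-1|,\,|1-\lambda_j^{-1}|\}\le\sqrt{\psi_j}+\psi_j.
\end{equation}
The right side of \eqref{basic} equals $\sum_jr_j(\lambda_j-1)+\sum_j\gamma_j(1-\lambda_j^{-1})$. Here the $r_j$ are the diagonal entries of $K_1^{1/2}RK_1^{1/2}$ in an eigenbasis of $K_1^{-1/2}K_\circ K_1^{-1/2}$. The $\gamma_j$ are those of $\Gamma_\circ$ in an eigenbasis of $K_\circ^{-1/2}K_1K_\circ^{-1/2}$. All these entries are at most $1/4$ in absolute value. By \eqref{scalar} and the Cauchy--Schwarz inequality,
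\[
\Psi\le(2\|R\|_F+\|\Gamma_\circ\|_F)\sqrt\Psi+\Psi/2.
\]
Using \eqref{Rbound}, Lemma \ref{buffer} and \eqref{scalar} once more, we find that on $\mathcal E$
\begin{equation}\label{Psi}
\sqrt\Psi\le C\Big(\zeta\|Z_0\|_F+\frac{\sqrt{ms}}n\Big),\qquad\|K_\circ-K_1\|_F\le2(\sqrt\Psi+\Psi).
\end{equation}

\emph{3. Moments.} On $\mathcal E$, put
\[
W_1=K_\circ-K_1,\qquad W_2=\tfrac{b+1}\nu[(T_{BB})^{-1}]+J^{-1}+J-2I.
\]
Since $Z=Z_0+J-I$, we have $\bar K=I-Z+W_1+W_2$. The matrix $W_2$ is supported on $B\times B$, and $\|W_2\|\le C(m/n+\zeta^2)$. Lemma \ref{conc} gives
\[
\mom_{4q}(\zeta)\le C\sqrt{(m+q)/n},\qquad\mom_{4q}(\|Z_0\|_F)\le C\sqrt{(s+q)/n}.
\]
With \eqref{Psi} and H\"older's inequality, this proves both bounds for the contribution of $\mathcal E$.

On $\mathcal E^c$, put $W_2=0$ and $W_1=\bar K-I+Z$. Lemma \ref{moments}(a) gives $\ip{\bar K}T\le2m$. By \eqref{prior}, we thus have $\|\bar K\|_F\le\tr\bar K\le Cnm$ for all data. Hence $\mom_{2q}(\|\bar K-I+Z\|_F)\le Cn^2$. The event $\mathcal E^c$ therefore contributes at most $Cn^2e^{-c_1n/(2q)}$ to $\mom_q(\|W_1\|_F)$. For $q\le c_1n/(6\log n)$, this is at most $C/n\le C\mu_q$.
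\end{proof}

\begin{lemma}\label{second}
Let $r$ be a positive integer with $s\le rm$, and suppose that $\rho=m\sqrt r/n\le c$. If $U\in L$ is a fixed matrix of rank at most $r$ with $\|U\|_F\le1$, then
\[
\Big|\E\ip U{\bar K-I}-\frac4n\ip U{Q(L)}\Big|\le C\rho\Big(\sqrt\rho+\frac1m\Big).
\]
\end{lemma}

\begin{proof}[\bf Proof]
Let $\|A\|_{(r)}$ be the Euclidean norm of the $\min(r,m)$ largest singular values of $A$. This is a unitarily invariant norm, so multiplication by a matrix $A'$ on either side increases it by a factor of at most $\|A'\|$. It also satisfies
\[
\|A\|\le\|A\|_{(r)}\le\min(\|A\|_F,\sqrt r\,\|A\|),\qquad|\ip UA|\le\|A\|_{(r)}.
\]
Put $H=\bar K-I$, $W=H+Z$ and
\[
\eta=\|Z\|+\|W\|_{(r)},\qquad\xi=\|W\|_{(r)}+\sqrt r\,\|Z\|^2+\rho.
\]
We have $\|W\|_{(r)}\le\|W_1\|_F+\sqrt r\,\|W_2\|$ and $m/n\le\rho$. Lemmas \ref{conc}(b) and \ref{first} therefore give
\begin{equation}\label{etaxi}
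\mom_2(\eta)\le C\sqrt\rho,\qquad\mom_2(\xi)\le C\rho.
\end{equation}

Insert $\E_*K^{-1}=\bar K^{-1}+\bar K^{-1/2}\Gamma\bar K^{-1/2}$ and $\bar K^{-1}=I-H+H^2\bar K^{-1}$ into Lemma \ref{moments}(a). We obtain the exact identity
\begin{equation}\label{exact}
W=P_L\big\{H^2\bar K^{-1}+\bar K^{-1/2}\Gamma\bar K^{-1/2}-(T-\hat S)\big\}.
\end{equation}

Suppose first that $\eta\le1/2$. Then $\|H\|\le\eta$. The identities $H^2-Z^2=HW-WZ$ and $H^2\bar K^{-1}-H^2=-H^3\bar K^{-1}$ give
\[
\|H^2\bar K^{-1}-Z^2\|_{(r)}\le C\eta\xi.
\]
Put $L'=\bar K^{-1/2}L\bar K^{-1/2}$. The map $A\mapsto\bar K^{-1/2}A\bar K^{-1/2}$ and its inverse are within $C\eta$ of the identity on $\Sym_m$. Hence
\[
\|P_{L'}-P_L\|\le\|P_{L^\perp}P_{L'}\|+\|P_{(L')^\perp}P_L\|\le C\eta.
\]
By \eqref{Q}, $\|Q(L')-Q(L)\|\le Cm\eta$. Parts (b) and (c) of Lemma \ref{moments}, with $|\nu-n|\le C$, now give
\[
\big\|\bar K^{-1/2}\Gamma\bar K^{-1/2}-\tfrac2nQ(L)\big\|\le C\frac mn\Big(\eta+\sqrt{\frac mn}\Big).
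\]
Substituting these bounds in \eqref{exact} and using $U\in L$, we get
\begin{equation}\label{last}
\big|\ip U{W-Z^2-\tfrac2nQ(L)}\big|\le C\eta\xi+C\rho^{3/2}+\sqrt r\,\|T-\hat S\|.
\end{equation}
By \eqref{Q}, the left side is always at most $C\xi$. So \eqref{last} also holds when $\eta>1/2$.

We now take expectations. By \eqref{Zsq},
\[
\E\big\{W-Z^2-\tfrac2nQ(L)\big\}=\E H-\tfrac4nQ(L).
\]
By \eqref{etaxi}, $\E(\eta\xi)\le C\rho^{3/2}$. By \eqref{prior}, $\sqrt r\,\E\|T-\hat S\|\le C\sqrt r/n=C\rho/m$. The lemma follows.
\end{proof}

\end{document}
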